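\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\poly}{poly}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbf{E}}

\title{Vertex Survival via Splicing: A Short Proof of the\\ Khoury--Schild Lower Bound for Distributed Maximal Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khoury and Schild [FOCS'25] proved that randomized LOCAL algorithms for Maximal Matching (MM) need $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ rounds on $n$-vertex graphs of maximum degree at most $\Delta$, even on trees. Their proof, and the two later proofs that we know of, build a sequence of ever faster algorithms and rely on regular graphs with high girth and small independence number.

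We give a short, self-contained proof that needs neither ingredient. We show that if $r+2\le\frac1{12}\min\{\log\Delta,\log_\Delta n\}$, then an $r$-round algorithm has worst-case success probability at most $2e^{-\sqrt\Delta}$ on $n$-vertex $\Delta$-regular graphs and on $n$-vertex $\Delta$-ary trees, whenever such graphs exist.

The main step is a coupling. We take two executions whose randomness agrees near a vertex, splice them along a random red/blue coloring of its neighbors, and observe that the vertex has at most one partner in the spliced execution.
\end{abstract}

\section{Introduction}

Maximal Matching (MM) is a basic symmetry-breaking task in the LOCAL model, where the $n$ vertices of a graph of maximum degree $\Delta$ exchange messages with their neighbors in synchronous rounds. Randomized algorithms solve it in $O(\log n)$ rounds~\cite{ABI,Luby} and in $O(\log\Delta+\poly(\log\log n))$ rounds~\cite{BEPS}. Kuhn, Moscibroda, and Wattenhofer~\cite{KMW} proved a lower bound of $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$. Balliu et al.~\cite{BBHORS} proved one of $\Omega(\min\{\Delta,\log\log n/\log\log\log n\})$, which is stronger for very small $\Delta$.

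In 2025, Khoury and Schild~\cite{KS} improved the first of these bounds to $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$. Their theorem covers regular graphs and trees, and it rules out even a success probability above $\Delta^{-1/1000}$. Its proof takes more than 25 pages. Balliu, Casagrande, d'Amore, and Olivetti~\cite{BCDO} found a much shorter proof of the round lower bound, the simplest that we know of, and extended it to $b$-matching and edge coloring. Balliu, d'Amore, and Olivetti~\cite{BDO} then derived the bound from a general lifting theorem for round elimination.

\paragraph{Our Contribution:} We prove the theorem of Khoury and Schild from first principles, in the following form. Logarithms are in base $2$, and a tree is \emph{$\Delta$-ary} if each of its vertices has degree $1$ or $\Delta$.

\begin{thm}\label{thm:main}
Let $\Delta\ge2$, $n$, and $r\ge0$ be integers with
\begin{equation}\label{eq:range}
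r+2\le\tfrac1{12}\min\{\log\Delta,\log_\Delta n\}.
\end{equation}
If $n\Delta$ is even, there is an $n$-vertex $\Delta$-regular graph on which every $r$-round randomized LOCAL algorithm for MM has success probability at most $2e^{-\sqrt\Delta}$. If $\Delta-1$ divides $n-2$, there is an $n$-vertex $\Delta$-ary tree with the same property.
\end{thm}

The two divisibility conditions are necessary for such graphs to exist. With the constants of \cite[Theorem~1]{KS}, the result reads as follows.

\begin{cor}\label{cor:ks}
Let $2\le\Delta<n$ and $r\le10^{-10}\min\{\log\Delta,\sqrt{\log n}\}$. Every $r$-round randomized LOCAL algorithm for MM has success probability at most $\Delta^{-1/1000}$ on each of the following classes.
\begin{enumerate}
\item[(a)] For $\Delta\le2^{\sqrt{\log n}}$: the $n$-vertex $\Delta$-regular graphs, and the $n$-vertex $\Delta$-ary trees, when they exist.
\item[(b)] For $\Delta>2^{\sqrt{\log n}}$: the $n$-vertex regular graphs of degree at most $\Delta$, and the $n$-vertex trees of maximum degree at most $\Delta$.
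\end{enumerate}
\end{cor}

The statement in~\cite{KS} does not separate the two cases, but its proof takes $\Delta=2^{\sqrt{\log n}}$. For very large $\Delta$, that statement has to be read with $\Delta$ as an upper bound on the degree, as in (b): when $\Delta=n-1$, both the clique and the star can be solved in one round.

\paragraph{Simplifications:}
\begin{enumerate}
\renewcommand{\labelenumi}{(S\arabic{enumi})}
\item We construct no faster algorithm and no auxiliary problem. The round elimination step is replaced by a two-paragraph coupling (Lemma~\ref{lem:splice}). It loses a factor of $4$ per round, where~\cite{KS} loses $10^{80}$.
\item We use no random graphs and no graphs of high girth or small independence number. Every $n$-vertex graph that contains one sufficiently deep ball of the $\Delta$-regular tree is hard, so a single argument covers regular graphs and trees.
\item The small success probability comes from multiplying $\Delta$ independent events. We need neither expansion nor tail bounds for dependent variables.
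\end{enumerate}
We treat only MM, and we do not reprove the generalizations in~\cite{BCDO,BDO}.

\paragraph{Roadmap:} Section~\ref{sec:overview} compares the argument with earlier ones, and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} reduces Theorem~\ref{thm:main} to a bound on the probability that a vertex stays unmatched. Section~\ref{sec:survival} proves that bound.

\section{Technical Overview}\label{sec:overview}

\paragraph{Prior Techniques:} Khoury and Schild~\cite{KS} study the \emph{vertex survival probability}, the chance that a given vertex is left unmatched. They turn an $r$-round matching algorithm into an $(r-1)$-round one whose survival probability is larger by at most a constant factor. Most of their work goes into rounding conditional probabilities to a valid matching with so small a loss. In~\cite{BCDO}, each vertex instead grabs one edge, and the faster algorithm grabs the edge that is most likely given the smaller view. This is easier to analyze, but the loss from rounding still needs a separate probabilistic inequality. In~\cite{BDO}, classical round elimination is applied to perfect matching under a new error measure. All three proofs finish on a high-girth graph whose independent sets are too small to hold all the surviving vertices.

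\paragraph{Our Technique:} We keep the algorithm fixed, so there is nothing to round. Run it twice on the infinite $\Delta$-regular tree, with randomness that is equal at distance less than $t$ from a vertex $v$ and independent elsewhere. Let $a_t$ be the probability that $v$ gets the same partner both times. Then $a_0\le1/\Delta$, and for large $t$ the quantity $1-a_t$ is the survival probability. It therefore suffices to show that $1-a_t\le4(1-a_{t+1})$.

Suppose that the two executions give $v$ different partners $u$ and $u'$. Build a third execution in which each branch at $v$ copies its randomness from one of the two, as decided by a coin. With probability $1/4$, the branch of $u$ comes from the first execution and the branch of $u'$ from the second. Then each of $u$ and $u'$ sees, at all distances less than $t+1$, an execution in which it was matched to $v$. They cannot both keep $v$, and the probability of losing a partner in this way is what $a_{t+1}$ measures.

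To pass from surviving vertices to a surviving edge, we show that the survival events of two adjacent vertices are almost uncorrelated. The reason is that an average over $\Delta$ independent branches has variance at most $1/\Delta$.

\paragraph{Sources of the Ideas:} The vertex survival probability, and the plan of losing a constant factor per round, are due to~\cite{KS}. Conditioning on a smaller view and using the independence of the branches is central to both~\cite{KS} and~\cite{BCDO}. Splicing is a randomized form of the cut-and-paste step of round elimination~\cite{Brandt}, which appears in~\cite{KS} as the fact that a neighborhood extends to a matched edge in at most one direction. Running one local algorithm on partially resampled randomness is familiar from work on independent sets~\cite{GS,RV}. Our correlation bound (Lemma~\ref{lem:edge}) is a weak form of a theorem of Backhausz, Szegedy, and Vir\'ag~\cite{BSV}, and we include a direct proof. To our knowledge, the recursion for $a_t$ and its proof are new.

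\section{Preliminaries}\label{sec:prelim}

\subsection{Algorithms}

Each vertex starts with a unique ID from a set that contains $[n]=\{1,\dots,n\}$, a numbering of its incident edges (ports), and a private random tape. The algorithm may depend on $n$ and $\Delta$. After $r$ rounds, each vertex outputs a set of its ports, as a measurable function of its view up to distance $r$. The algorithm \emph{succeeds} if there is a maximal matching such that every vertex outputs exactly its edges in that matching. Its \emph{success probability} on a graph is taken for the worst IDs and ports. On a class of graphs, it is also taken for the worst graph.

\subsection{Local Matchings on the Tree}

Let $T$ be the infinite $\Delta$-regular tree, where $\Delta\ge2$. For $t\ge0$, let $B_t(v)$ be the set of vertices at distance \emph{strictly less than} $t$ from $v$. In particular, $B_0(v)=\emptyset$. When $v$ is fixed and $u$ is a neighbor of $v$, the \emph{branch} $T_u$ is the vertex set of the component of $T-v$ that contains $u$. The $\Delta$ branches are disjoint. A vertex outside $T_u$ is one step closer to $v$ than to $u$, so
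\begin{equation}\label{eq:ball}
B_{t+1}(u)\subseteq B_t(v)\cup T_u\qquad\text{for all }t\ge0.
\end{equation}

A \emph{labeling} $\omega$ gives each vertex of $T$ a uniform element of $[n]$, a uniform port numbering, and a random tape, all independently. Its distribution is invariant under the automorphisms of $T$. We write $\omega_S$ for the labels on a vertex set $S$.

\begin{defn}[Local Matchings and Survival Probabilities]
An \emph{$R$-local matching} is a measurable map $M$ from labelings to matchings of $T$ that commutes with the automorphisms of $T$, and for which the edges of $M(\omega)$ at each vertex $v$ are determined by $\omega_{B_R(v)}$. A vertex \emph{survives} if it is unmatched, and an edge \emph{survives} if both of its endpoints do. We write $P_M$ and $Q_M$ for the survival probability of a vertex and of an edge, respectively.
\end{defn}

Automorphisms map any ordered pair of adjacent vertices to any other. So a probability or expectation defined from such a pair $(v,u)$ is the same for all pairs, including $(u,v)$. We refer to this as \emph{symmetry}.

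\subsection{Distributions}

Two random labelings $\omega,\omega'$ \emph{share} a vertex set $S$ if $\omega'$ is obtained from $\omega$ by keeping the labels on $S$ and independently resampling all the others.

\begin{fact}\label{fact:share}
Let $e$ be an edge, and let $\omega,\omega'$ share $S$. Then $\Pr[e\in M(\omega)\cap M(\omega')]$ is nondecreasing in $S$.
\end{fact}

\begin{proof}
Let $Z_S:=\Pr[e\in M(\omega)\mid\omega_S]$. Given $\omega_S$, the two labelings are independent and identically distributed, so the probability equals $\E[Z_S^2]$. If $S\subseteq S'$, then $Z_S=\E[Z_{S'}\mid\omega_S]$, and Jensen's inequality gives $\E[Z_S^2]\le\E[Z_{S'}^2]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The proof rests on the following bound, which is proved in Section~\ref{sec:survival}.

\begin{thm}\label{thm:vertex}
Every $R$-local matching $M$ satisfies $P_M\ge(1-1/\Delta)\,4^{-R}$.
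\end{thm}

We first turn this into a bound for edges, and then move from $T$ to finite graphs.

\subsection{From Surviving Vertices to Surviving Edges}

\begin{lem}\label{lem:edge}
Every $R$-local matching $M$ satisfies $Q_M\ge P_M^2-R/\sqrt\Delta$.
\end{lem}

\begin{proof}
Let $f_t(w):=\Pr[w\text{ survives}\mid\omega_{B_t(w)}]$, and let $c_t:=\E[f_{t+1}(v)f_t(u)]$ for adjacent $v,u$. Then $c_0=P_M^2$ and $c_R=Q_M$, so it is enough to show that $|c_{t+1}-c_t|\le1/\sqrt\Delta$ for all $t\ge0$.

By symmetry, $c_t=\E[f_t(v)f_{t+1}(u)]$. Subtracting this from $c_{t+1}$ and averaging over the neighbors $u$ of $v$ gives
\[
c_{t+1}-c_t=\E[XY],\qquad\text{where}\quad X:=f_{t+2}(v)-f_t(v),\quad Y:=\frac1\Delta\sum_{u}f_{t+1}(u).
\]
Condition on $\omega_{B_t(v)}$. Then $X$ has mean zero, and $|X|\le1$. By~\eqref{eq:ball}, the variables $f_{t+1}(u)\in[0,1]$ now depend on disjoint branches, so they are independent and $Y$ has variance at most $1/\Delta$. The conditional expectation of $XY$ is thus a covariance, and by Cauchy--Schwarz its absolute value is at most $1/\sqrt\Delta$.
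\end{proof}

\subsection{A Lower Bound for MM in Regular Graphs and Trees}

Assume~\eqref{eq:range} and put $R:=r+2$, so that $\Delta\ge2^{12R}$ and $n\ge\Delta^{12R}$. Root $T$ at any vertex, and let $H$ be the subtree formed by the vertices of depth at most $2R+1$. It has $|H|\le\Delta^{2R+2}\le n^{1/4}$ vertices. A \emph{host} is an $n$-vertex graph that contains $H$ as a subgraph and has no further edges at the non-leaf vertices of $H$.

\begin{prop}\label{prop:host}
Under~\eqref{eq:range}, every $r$-round algorithm $\mc A$ has success probability at most $2e^{-\sqrt\Delta}$ on every host $G$.
\end{prop}

\begin{proof}
\textbf{On the tree:} Run $\mc A$ on $T$ with the IDs, ports, and tapes given by $\omega$. A vertex that sees a repeated ID outputs the empty set. Every other view can occur in $G$, so $\mc A$ is defined on it. Put an edge in $M(\omega)$ if both of its endpoints output this edge and no other. The edges of $M(\omega)$ at a vertex depend only on the labels within distance $r+1$, so $M$ is an $R$-local matching. Since $R\ge2$, we have $\sqrt\Delta\ge64^R\ge4(R+1)16^R$. Theorem~\ref{thm:vertex} and Lemma~\ref{lem:edge} therefore give
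\[
Q_M\ge\frac1{4\cdot16^R}-\frac R{\sqrt\Delta}\ge\frac1{\sqrt\Delta}.
\]
In each of the $\Delta$ branches at the root, choose a \emph{test edge} $\{v_i,u_i\}$ whose endpoints have depths $R$ and $R+1$. The sets $B_R(v_i)\cup B_R(u_i)$ consist of non-leaf vertices of $H$ and lie in different branches. So the test edges survive independently, and
\[
\Pr[\text{no test edge survives}]=(1-Q_M)^\Delta\le e^{-\sqrt\Delta}.
\]

\textbf{On the host:} Condition on the event that the IDs in $H$ are distinct, which has probability at least $1-|H|^2/n\ge1/2$. In $G$, give the non-leaf vertices of $H$ their labels from $\omega$. Give the other vertices unused IDs and port numberings by any fixed rule, and give them fresh tapes. The endpoints of the test edges and all their neighbors have the same views in $G$ as in $T$, and hence the same outputs.

If $\mc A$ succeeds on $G$, then each test edge has a matched endpoint. The edge that matches it also belongs to $M(\omega)$, so no test edge survives. Under our conditioning, this has probability at most $2e^{-\sqrt\Delta}$. The IDs and ports are independent of the tapes, so the same bound on success holds for some fixed choice of IDs and ports.
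\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to find a host of each kind.

\textbf{Regular graphs:} Take $\Delta$ copies of $H$, and join the $\Delta$ copies of each leaf into a clique. This gives a $\Delta$-regular graph on $m=\Delta|H|\le\sqrt n$ vertices. Since $n-m>\Delta$ and $(n-m)\Delta$ is even, we can add a disjoint $\Delta$-regular graph on $n-m$ vertices.\footnote{Arrange the vertices in a circle. Join each to the $\lfloor\Delta/2\rfloor$ nearest vertices on either side and, if $\Delta$ is odd, to the opposite vertex. To make the host connected, replace one edge $\{a,b\}$ of this graph and one clique edge $\{c,d\}$ by $\{a,c\}$ and $\{b,d\}$.}

\textbf{Trees:} A $\Delta$-ary tree with $k$ non-leaf vertices has $k(\Delta-1)+2$ vertices, so $\Delta-1$ divides $n-|H|$. Starting from $H$, repeatedly attach $\Delta-1$ new leaves to a leaf until there are $n$ vertices.
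\end{proof}

\subsection{The Original Parameters (Proof of Corollary~\ref{cor:ks})}

\begin{proof}
Suppose that $r\ge1$. Let $D:=\Delta$ in case (a), and $D:=2^{\lfloor\sqrt{\log n}\rfloor}$ in case (b). Then $\log_Dn\ge\log D\ge10^{10}r\ge12(r+2)$, so~\eqref{eq:range} holds with $D$ in place of $\Delta$. Each class contains a host for degree $D$. For the trees in (b), attach a path to a leaf of $H$. For the other classes, use the hosts above, noting that $D$ is even in (b). Since $D\ge2^{24}$, Proposition~\ref{prop:host} bounds the success probability by $2e^{-\sqrt D}\le2^{-(1+\log D)^2}\le1/\Delta$. In case (b), the last step uses $(1+\log D)^2>\log n$.

Now suppose that $r=0$, and consider a graph in which every maximal matching covers some vertex of degree $d$. Fix the IDs and tapes, which fixes the port numbers that each vertex outputs, and draw the port numberings uniformly. Success requires a vertex $v$ of degree $d$ that outputs exactly one port. Given the numberings of the other vertices, at most one edge at $v$ is consistent with their outputs. So the success probability is at most $1/d$. In (a), this applies with $d=\Delta$. In (b), use a regular graph of even degree $d\in\{\Delta-1,\Delta\}$, and a star with $d=\Delta$ leaves that has a path attached to one leaf. In each case, $1/d\le\Delta^{-1/1000}$.
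\end{proof}

\section{Vertex Survival Probability (Proof of Theorem~\ref{thm:vertex})}\label{sec:survival}

Fix an $R$-local matching $M$.

\begin{defn}[Agreement Probability]\label{def:agree}
For a vertex $v$ and $t\ge0$, let $\omega,\omega'$ share $B_t(v)$, and set
\[
a_t:=\Pr[\text{some edge at $v$ belongs to }M(\omega)\cap M(\omega')].
\]
\end{defn}

By symmetry, $a_t$ does not depend on $v$, and each particular edge at $v$ belongs to $M(\omega)\cap M(\omega')$ with probability $a_t/\Delta$.

\begin{lem}[Splicing]\label{lem:splice}
For every $t\ge0$, we have $1-a_t\le4(1-a_{t+1})$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:vertex} given Lemma~\ref{lem:splice}]
For $t=0$, the two labelings are independent. An edge belongs to $M$ with probability at most $1/\Delta$, so $a_0\le\Delta\cdot\Delta^{-2}=1/\Delta$. For $t=R$, the two matchings coincide at $v$, so $a_R=1-P_M$. Hence $1-1/\Delta\le1-a_0\le4^R(1-a_R)=4^RP_M$.
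\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:splice}]
Let $\omega,\omega'$ share $B_t(v)$. For a red/blue coloring of the neighbors of $v$, consider the event
\[
\mc E:=\{v\text{ has a red partner in }M(\omega)\}\ \cup\ \{v\text{ has a blue partner in }M(\omega')\}.
\]

\textbf{Fixing the coloring:} Let $\eta$ be the labeling that equals $\omega'$ on the branches of the blue neighbors and equals $\omega$ everywhere else. For each neighbor $u$ of $v$, define the event
\[
\mc E_u:=\begin{cases}
\{v,u\}\in M(\eta)\cap M(\omega)&\text{if $u$ is red,}\\
\{v,u\}\in M(\eta)\cap M(\omega')&\text{if $u$ is blue.}
\end{cases}
\]
In either case, the two labelings involved share a set that contains $B_t(v)\cup T_u$. By~\eqref{eq:ball}, this set contains $B_{t+1}(u)$. So Fact~\ref{fact:share}, together with Definition~\ref{def:agree} at the vertex $u$, gives $\Pr[\mc E_u]\ge a_{t+1}/\Delta$. The $\Delta$ events $\mc E_u$ are disjoint because $M(\eta)$ is a matching, and each of them implies $\mc E$. Hence $\Pr[\mc E]\ge a_{t+1}$ for every coloring.

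\textbf{Fixing the labelings:} Now color the neighbors by independent fair coins, independently of $\omega,\omega'$. With probability $1-a_t$, no edge at $v$ belongs to $M(\omega)\cap M(\omega')$. Fix such a pair $\omega,\omega'$. The event $\mc E$ fails when the partner of $v$ in $M(\omega)$, if there is one, is blue, and its partner in $M(\omega')$, if there is one, is red. These are at most two conditions, and they concern different coins, so they hold with probability at least $1/4$. Therefore
\[
\frac{1-a_t}4\le\Pr[\mc E\text{ fails}]\le1-a_{t+1}.\qedhere
\]
\end{proof}

\end{document}
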